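# Performance-Dependent Item Costs Rule Out the Ratio 1 − 1/e, Even in Pseudo-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic submodular maximization with performance-dependent item costs, a problem introduced by Fukunaga, Konishi, Fujita, and Kawarabayashi. The known algorithms run in pseudo-polynomial time, and the only known limit on their approximation ratio is the bound $1-1/e$ inherited from the deterministic problem. We prove that this classical ratio cannot be reached. For an absolute constant $\delta>0$, no algorithm whose number of value queries is polynomial in the number of items and in the budget itself has ratio $1-1/e-\delta$. The result uses no complexity assumption. It holds with five states per item and a budget smaller than the number of items.

## 1 Introduction

The ratio $1-1/e$ is the usual target in monotone submodular maximization. It is attained under a knapsack constraint (Sviridenko 2004) and under a matroid constraint (Călinescu et al. 2011). For matroids it survives when the items perform randomly and the benchmark is the best adaptive policy (Asadpour and Nazerzadeh 2016). No better ratio is possible with polynomially many value queries (Nemhauser and Wolsey 1978).

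Fukunaga et al. (2019) let the cost of an item depend on its random performance, with applications to recommendation and active learning. They called the resulting problem the *correlated stochastic submodular maximization problem* (CSSMP), and gave a pseudo-polynomial time algorithm of ratio $0.110$. Yang et al. (2022) obtained $0.196$. This leaves a basic question. Is CSSMP harder to approximate than its classical relatives, or will better algorithms eventually reach $1-1/e$?

We show that it is harder, even when pseudo-polynomial time is allowed. Two obstacles make such a lower bound difficult.

**The budget can hide very little.** A budget $C$ has only about $\log C$ scales of cost. A pseudo-polynomial algorithm can try every combination of a constant number of choices per scale, so no fixed pattern of such choices can be hidden from it. We hide instead the *rule* that maps observed performances to a good pattern. There are many more rules than patterns.

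**There is no value to spare.** Our objective is a small perturbation of one for which the ratio $1-1/e$ is exactly tight. The hidden policy must lose much less from the perturbation than an uninformed policy does, although it can end in exponentially many different solutions. We achieve this with a coverage function whose weights depend on the other selected items.

Our contributions are the following.

- We prove that no pseudo-polynomial algorithm for CSSMP has ratio $1-1/e-\delta$, where $\delta>0$ is an absolute constant. Our instances satisfy both assumptions made by Fukunaga et al.
- We show that the lower bound persists for very small budgets, down to $C=2^{(\log\log n)^{O(1)}}$ with $n$ items.
- We give a method for planting a whole adaptive policy in a lattice-submodular function.

The constant $\delta$ given by our proof is very small. Thus we settle whether $1-1/e$ is attainable, but we do not determine the optimal ratio.

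Section 2 discusses earlier work, and Section 3 states the problem and the main theorem. Section 4 describes the instances and a public objective on which every policy does badly. Section 5 plants a good policy in that objective. Section 6 completes the proof, and Section 7 concludes.

## 2 Related Work

For linear objectives, CSSMP is a form of the correlated stochastic knapsack problem. Gupta et al. (2011) gave ratio $1/8$ for that problem, and Ma (2014) gave $1/2-\epsilon$, both in pseudo-polynomial time. Fukunaga et al. (2019) extended the first algorithm to lattice-submodular objectives, and Yang et al. (2022) built on the second. Yang et al. also allow items that might overflow the budget. Tang (2019; 2021) studied probing and additional constraints. Rohwedder and Zenklusen (2026) gave a quasi-polynomial logarithmic approximation for general submodular Markov decision processes. We know of no published lower bound for CSSMP beyond the $1-1/e$ of Nemhauser and Wolsey (1978) and Feige (1998).

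Our proof borrows several ideas. Hiding a solution behind a function that looks symmetric goes back to Nemhauser and Wolsey, and was made into a general method by Vondrák (2013). His theorem treats deterministic problems with strongly symmetric constraints and does not apply here. Our Lemma 9 does use his device of joining two functions by a slowly varying cutoff and repairing the error with a small concave term.

Penalizing most members of a large family of sets is an idea of Balcan and Harvey (2011). Graphs of polynomials are a standard family with small intersections (Nisan and Wigderson 1994). Finally, our instances reward a set of items for which every outcome has a good response. This was suggested by the hardness of finding shattered sets (Papadimitriou and Yannakakis 1996; Manurangsi and Rubinstein 2017). We use none of these results as a black box.

## 3 Setting

An instance of CSSMP has an item set $I$, a budget $C\in\mathbb Z_+$, and an objective $f\colon\{0,\dots,B\}^I\to\mathbb R_+$. The objective is monotone and lattice-submodular, meaning that $f(r)+f(r')\ge f(r\vee r')+f(r\wedge r')$. Each item $i$ has an independent random state in $\{1,\dots,B\}$ with a known distribution of full support. In state $j$ it costs $c_i(j)\in\mathbb Z_+$.

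A policy selects items one at a time and sees the state of each after selecting it. It earns $f(r)$, where $r(i)$ is the state of $i$ if $i$ was selected and $0$ otherwise. We keep both assumptions of Fukunaga et al.

**Assumption 1.** *Every item satisfies $c_i(1)\le\dots\le c_i(B)\le C$.*

**Assumption 2.** *Item $i$ may be selected only if the remaining budget is at least $c_i(B)$.*

**Algorithms.** An algorithm knows the whole instance except $f$, which it accesses through value queries. It may be randomized, may use unlimited computation, and may query $f$ both before and during the selection. It has *ratio* $\alpha$ on an instance if its expected value is at least $\alpha$ times that of every policy.

**Theorem 1.** *There is a constant $\delta>0$ with the following property. For every sufficiently large integer $b$ and every integer $D$ with $b\le D\le e^{\sqrt b}$, there is a family of instances with*
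$$B=5,\qquad 4^{bD}\le |I|\le 64^{bD},\qquad C=2^{O(b^2\log b)}$$
*on which no algorithm making at most $|I|^{\delta b}$ queries has ratio $1-1/e-\delta$.*

The choice $D=b^2$ gives $C\le|I|$ for large $b$, and hence the following.

**Corollary 1.** *No algorithm making $(|I|BC)^{O(1)}$ queries has ratio $1-1/e-\delta$ for CSSMP.*

The choice $D=b$ gives the query bound $\exp(\Omega((\log N/\log\log N)^{3/2}))$ for $N=|I|C$. The choice $D=\lfloor e^{\sqrt b}\rfloor$ gives the small budgets mentioned in Section 1.

**Parameters.** Let $K$ be a sufficiently large integer constant, and put
$$\tau=\tfrac1{100},\qquad Y=K^{1/4},\qquad \epsilon=e^{-Y/4},\qquad s=8K^2,\qquad W=\tfrac{s-1}{3}.$$
Thus $e^{-Y}=\epsilon^4$, and $\epsilon$ times any fixed power of $K$ is as small as we wish. A constant $\gamma\in(0,\epsilon^2/s]$, depending only on $K$, is chosen in Lemma 9. After that we let $b$ grow, and put
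$$M=sb,\qquad k=b^2,\qquad L=4^{bD}.$$
From now on $O(\cdot)$ hides absolute constants, and $O_K(\cdot)$ hides constants depending on $K$. The symbol $o(1)$ refers to $b\to\infty$. We write $z_+=\max\{z,0\}$.

## 4 The Instances and the Public Objective

All instances in the family have the same items, costs, and distributions. This section defines them, along with a public objective $f^0$.

### 4.1 Items and Costs

Identify the field $\mathbb F$ of order $4^b$ with $\{1,2,3,4\}^b$. A *key* is a pair $T=(\omega,v)\in\mathbb F^2$. A *table* is a polynomial $t$ over $\mathbb F$ of degree less than $D$. It *passes through* the key $(\omega,v)$ if $t(\omega)=v$. There are $L$ tables, and two distinct tables pass through fewer than $D$ common keys.

A *group* is a pair $R\in\{1,\dots,M\}\times\{1,\dots,s\}$. We assign to each key $T$ a set of $M$ groups, also denoted by $T$, so that distinct keys share at most $8b=M/K^2$ groups. To see that this is possible, let each key pick one random group for each first coordinate. Two keys then share $8b$ or more groups with probability at most $\binom M{8b}s^{-8b}\le(e/8)^{8b}$, and there are fewer than $2^{8b}$ pairs of keys.

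The instance consists of $b$ identical *gadgets*. Each gadget has the slots and bins below. Every slot contains $L$ items, distinguished by a *label*.

| Kind | Slots | Bin (capacity) | Weight | Mass per increment |
|---|---|---|---|---|
| probe | $(t,j)$: $t$ a table, $1\le j\le b$ | probe bin ($b$) | $1$ | $2/(15b)$ |
| filler | $(T,j)$: $T$ a key, $1\le j\le b$ | filler bin ($b$) | $1$ | $1/(3b)$ |
| light | $(R,j)$: $R$ a group, $1\le j\le k$ | bin $R$ ($k$) | $1$ | $1/(3Mk)$ |
| heavy | $R$: a group | bin $R$ ($k$) | $k$ | none |

For large $b$ we have $L\le|I|\le L^3$. Every item takes the states $1,\dots,5$ with probabilities $\frac14,\frac14,\frac14,\frac14-b^{-5},b^{-5}$.

Number the $n_0=b(2+sM)$ bins gadget by gadget, with the probe bin first in each gadget. Put $q_h=(k+1)^{h-1}$ and $C=(k+1)^{n_0}$. Consider an item of weight $w$ in bin $h$, and let $\kappa_h$ be the capacity of that bin. The item costs $wq_h$ in states $1$ to $4$. In state $5$ it costs $C-d$, where
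$$d=(\kappa_h-w+1)q_h-1 .$$
Assumption 1 holds. Under Assumption 2, the item can be selected exactly when at most $d$ has been spent.

**Lemma 1.** *No policy exceeds the capacity of a bin. Conversely, any set of items that respects all capacities can be selected in the order of the bins, as long as state $5$ does not occur.*

*Proof.* If at most $d$ has been spent, then the weight already selected from bin $h$ is at most $\kappa_h-w$. Conversely, the earlier bins cost at most $k\sum_{h'<h}q_{h'}=q_h-1$, and the earlier items of bin $h$ cost at most $(\kappa_h-w)q_h$. □

Our objectives depend only on which items are selected and on the *levels* $\min\{r(i),4\}$ of the probes. We view a probe as a chain of four *increments*, and any other item as one increment. A vector $r$ then becomes a set $S$ of increments containing an initial part of each chain. We call such a set a *configuration*. The mass of an increment $a$ is $\mu(a)$, and $\mu(S)=\sum_{a\in S}\mu(a)$.

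### 4.2 The Public Objective

Fix a gadget and a configuration $S$ of its probes, fillers, and light items. Let $y=\mu(S)$, and let $y_R$ be the number of light items of $S$ in group $R$ divided by $k$. Define
$$x_R=K(1-e^{-y_R/K}),\qquad \bar y=\frac1M\sum_Ry_R,\qquad \bar x=\frac1M\sum_Rx_R,\qquad x(T)=\frac1M\sum_{R\in T}x_R .$$
Note that $\bar x\le\bar y\le3y$.

A probe in slot $(t,j)$ *matches* the key $T=(\omega,v)$ if $t$ passes through $T$ and the level of the probe is $\omega_j$. Let $Z_T$ be the number of matching probes divided by $b$. It is modular in the increments:
$$Z_T=\frac1b\sum_{a\in S}z_T(a),\qquad z_T(a)\in\{-1,0,1\}.$$
Also $0\le Z_T\le 15y/2$.

Fix a smooth function $\beta$ that vanishes on $(-\infty,\tau/2]$, has $0\le\beta'\le1$, and has $\beta'=1$ on $[\tau,\infty)$. Then $z-\tau\le\beta(z)\le(z-\tau/2)_+$. Put
$$\psi=K(\bar y-\bar x)-\sum_T\beta(x(T))Z_T. \tag{1}$$
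The first term is a penalty for concentrating light items in few groups. The second is a refund when those groups form a key that the probes match. The public gadget function is
$$G^0=1-\max\bigl\{\epsilon^2,\ e^{-y}\bigl(1+(1-\epsilon^2)\epsilon\psi\bigr)\bigr\}\quad\text{if }y\le Y,$$
and $G^0=1-\epsilon^2$ if $y>Y$.

The sum in (1) has few nonzero terms.

**Lemma 2.** *Let $(x_R)$ be any vector with $0\le x_R\le K+1$ and $\bar x\le4Y$. Then at most $16Y/\tau$ keys have $x(T)>\tau/2$, and $\sum_T\beta(x(T))\le\bar x$.*

*Proof.* Take any $J\le16Y/\tau+1$ distinct keys. By the bound on shared groups, their values $x(T)$ sum to at most
$$\bar x+\binom J2\frac{K+1}{K^2}\le\bar x+\frac{J\tau}4 .$$
If all these values exceed $\tau/2$, then $J<4\bar x/\tau\le16Y/\tau$. This proves the first claim. Applying the same bound to all keys with $x(T)>\tau/2$ proves the second. □

We need two more terms. Let $\Gamma^0(z)=\min\{1-\gamma,1-e^{-z}\}$. Let $\eta$ be the total number of selected heavy items divided by $b(s-1)M$. Let $\zeta_{g,t}$ be the number of selected probes of gadget $g$ with table $t$, divided by $b$. The public objective is
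$$f^0=\frac1b\sum_gG^0_g+W\,\Gamma^0(\eta)+\Gamma^0\Bigl(\frac1b\sum_{g,t}\Gamma^0(\zeta_{g,t})\Bigr). \tag{2}$$
The second term makes a policy fill most groups with heavy items, so its light items must be concentrated. The third makes it spread its probes over many tables.

### 4.3 The Value of a Policy

**Theorem 2.** *Every policy has expected $f^0$-value at most $(W+2)(1-1/e)-\epsilon/15+o(1)$.*

We first show that probes spread over many tables match no key well.

**Lemma 3.** *Fix a policy and a gadget $g$. With probability $1-o(1)$, the selected probes of $g$ have mass at most $1/3+o(1)$, and*
$$\max_TZ_T\le\max_t\zeta_{g,t}+\tfrac14+b^{-1/4}.$$

*Proof.* At most $b$ probes are selected, and each level is uniform on $\{1,2,3,4\}$ given the past. The mass bound follows from the Azuma–Hoeffding inequality.

Say that a key becomes *contested* when probes from two distinct tables through it have been selected. We place this moment before the state of the second probe is seen. At most $b^2D$ keys ever become contested. List them in order of time, breaking ties by a fixed rule.

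From the moment the $j$th listed key becomes contested, each probe matches it with conditional probability at most $1/4$. So it receives more than $b/4+b^{3/4}$ further matches with probability at most $e^{-2\sqrt b}$. The union bound over $j$ gives $b^2De^{-2\sqrt b}=o(1)$.

Finally, all matches that a key receives while it is not contested come from a single table. □

*Proof of Theorem 2.* Let $\nu_gM$ be the number of groups of gadget $g$ without a heavy item, and let $X_g=\sum_t\Gamma^0(\zeta_{g,t})$. Then $\eta$ is the average of $(s-\nu_g)/(s-1)$ over the gadgets. The tangent bound $1-e^{-z}\le1-1/e+(z-1)/e$ gives
$$f^0\le(W+1)(1-1/e)+\frac1b\sum_gE_g,\qquad E_g=G^0_g+\frac{1-\nu_g}{3e}+\frac{X_g-1}{e}.$$
Always $E_g\le2$. It therefore suffices to prove $E_g\le1-1/e-\epsilon/15$ on the event of Lemma 3. We drop the index $g$.

Let $p$ be the mass of the probes and fillers, so that $y=p+\bar y/3$. Let $\Theta(y)=e^{-y}-1/e+(y-1)/e$. It satisfies $\Theta(y)\ge\min\{(y-1)^2,1\}/15$. Rearranging gives
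$$E=1-\frac1e-\Bigl[\Theta(y)+\frac{\nu-\bar y}{3e}+\frac{2/3-p}{e}+\frac{1-X}{e}\Bigr]+\bigl(G^0-1+e^{-y}\bigr). \tag{3}$$
Every term in the square brackets is at least $-o(1)$. Indeed, Lemma 1 gives $\bar y\le\nu$, and Lemmas 1 and 3 give $p\le2/3+o(1)$. Also $\sum_t\zeta_t\le1$, and $1-e^{-z}\le z-z^2/3$ on $[0,1]$, so $1-X\ge\max_t\zeta_t^2/3$.

The last term of (3) is at most $2\epsilon$. For $y>Y$ it is negative. For $y\le Y$, Lemma 2 and $Z_T\le1$ give $\psi\ge-\bar x\ge-3y$, and $3ye^{-y}\le2$. Hence we are done if the bracket is at least $3\epsilon$.

Otherwise each term in the bracket is $O(\epsilon)$ in absolute value. Then $y$, $\bar y$, and $\nu$ are all $1+O(\sqrt\epsilon)$, and $\max_t\zeta_t=O(\sqrt\epsilon)$.

The function $\ell(z)=K\bigl(z-K(1-e^{-z/K})\bigr)$ is convex, with $\ell(0)=0$, $0\le\ell'(z)\le z$, and $\ell(1)=1/2-O(1/K)$. Light items occur only in the $\nu M$ groups without a heavy item. By Jensen's inequality,
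$$K(\bar y-\bar x)=\frac1M\sum_R\ell(y_R)\ge\nu\,\ell(\bar y/\nu)\ge\frac12-O(1/K).$$
By Lemmas 2 and 3, the refund in (1) is at most $\bar x\max_TZ_T\le1/4+O(\sqrt\epsilon)$. Thus $\psi\ge1/5$, and the last term of (3) is at most $-(1-\epsilon^2)\epsilon e^{-y}/5$. Since $5e<15$, the claim follows for large $K$ and $b$. □

## 5 The Planted Objective

A *planting* chooses a table $t_g$ for each gadget and a label for each slot. In a *random planting*, all these choices are independent and uniform.

An item is *planted* if it carries the chosen label of its slot, with two restrictions. A planted probe of gadget $g$ must have table $t_g$. A planted filler of gadget $g$ must have a key that $t_g$ passes through. All other items are *decoys*.

**Theorem 3.** *To each planting we can assign a monotone lattice-submodular objective $f$, with values in $[0,W+2]$, such that:*

*(a) for every planting, some policy has expected value at least $W+2-\epsilon/40$;*

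*(b) for every fixed configuration $S$, a random planting has $f(S)\ne f^0(S)$ with probability at most $L^{-\gamma b/2}$.*

Most of the work concerns a single gadget. We build one function for configurations with few planted items and another for configurations with many. We then join the two.

### 5.1 Residual Functions

Write $\Delta_aF(S)=F(S+a)-F(S)$. Second differences $\Delta_{a'}\Delta_a$ are always taken for increments of different items. We call $F$ *MS* if $\Delta_aF\ge0$ and $\Delta_{a'}\Delta_aF\le0$. On a product of chains, this is equivalent to being monotone and lattice-submodular (Topkis 1978).

A *residual* is a nonnegative function $H$ such that $-H$ is MS. On a downward-closed family of configurations, these terms refer to the differences that stay inside the family. We use the product rule
$$\begin{aligned}\Delta_{a'}\Delta_a(PH)(S)={}&P(S+a+a')\,\Delta_{a'}\Delta_aH(S)+\Delta_{a'}P(S+a)\,\Delta_aH(S)\\&+\Delta_aP(S+a')\,\Delta_{a'}H(S)+H(S)\,\Delta_{a'}\Delta_aP(S).\end{aligned}\tag{4}$$

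**Lemma 4.** *(a) Sums and products of residuals are residuals. If $F$ is MS and $h$ is nonnegative, convex, and nonincreasing, then $h\circ F$ is a residual.*

*(b) Let $\mathcal D'\subseteq\mathcal D$ be downward-closed, and let $H$ be a residual on $\mathcal D'$. Let $\theta\ge0$. Suppose that $H(S)\le\theta$ whenever adding at most two increments to $S\in\mathcal D'$ leads into $\mathcal D\setminus\mathcal D'$. Then the function equal to $\max\{H,\theta\}$ on $\mathcal D'$, and to $\theta$ elsewhere, is a residual on $\mathcal D$.*

*Proof.* The claim about products follows from (4), and the rest of (a) is standard. For (b), consider a first or second difference. If its largest configuration lies in $\mathcal D'$, apply (a) with $F=-H$. Otherwise the new function equals $\theta$ at the smallest configuration, and hence at all of them. □

The next lemma says that the curvature of $e^{-y}$ absorbs a small perturbation. Here $y$ is the mass of either all increments or the decoy increments of a gadget, and $y\le Y+1$.

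Let $\varphi=\Phi(\mathbf X)$, where each coordinate of the vector $\mathbf X$ is a modular or MS function of the increments counted by $y$. Let $\Phi$ be smooth on a convex set containing the points $\mathbf X(S)$ and $\mathbf X(S)+\Delta_a\mathbf X(S)+\Delta_{a'}\mathbf X(S)$. We call $\varphi$ *tame* if the following hold on that set.

- **Size:** $|\Phi|\le K^{O(1)}$, $\ |\nabla\Phi\cdot\Delta_a\mathbf X|\le K^{O(1)}\mu(a)$, and $|\nabla^2\Phi[\Delta_a\mathbf X,\Delta_{a'}\mathbf X]|\le K^{O(1)}\mu(a)\mu(a')$.
- **Sign:** $\Phi$ is nonincreasing in every non-modular coordinate.

**Lemma 5.** *If $\varphi$ is tame and $\alpha\ge K^{-O(1)}$, then $w=e^{-y}(\alpha+\epsilon\varphi)$ is a positive residual. Moreover, $-\Delta_aw\ge\alpha\mu(a)e^{-y}/2$ for each increment $a$ counted by $y$.*

*Proof.* For $\lambda,\lambda'\in[0,1]$, let
$$\tilde w(\lambda,\lambda')=e^{-y-\lambda\mu(a)-\lambda'\mu(a')}\bigl(\alpha+\epsilon\Phi(\mathbf X+\lambda\Delta_a\mathbf X+\lambda'\Delta_{a'}\mathbf X)\bigr).$$
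By the size condition, $\tilde w$, $-\partial_\lambda\tilde w/\mu(a)$, and $\partial_\lambda\partial_{\lambda'}\tilde w/(\mu(a)\mu(a'))$ each equal the exponential factor times $\alpha\pm\epsilon K^{O(1)}$. The functions $w$ and $\tilde w$ agree at the three lower corners of the square. By the sign condition, $w(S+a+a')\ge\tilde w(1,1)$. Integrating the derivatives proves the lemma. □

The size condition holds in all our applications for the same reason. We work on the convex set given by
$$0\le x_R\le K+1,\qquad 0\le\bar x,\bar y\le4Y,\qquad 0\le Z_T\le8Y .$$
Each $\Phi$ is a polynomial of bounded degree, with coefficients of size $K^{O(1)}$, in the following quantities:

- $\bar y$ and the $Z_T$;
- sums $\frac1M\sum_R\lambda_Rx_R$ with fixed $|\lambda_R|\le1$;
- the values $\beta(x(T))$ and $\beta'(x(T))$.

An increment $a$ changes each of these by $O(\mu(a))$. Each sum over keys either has $O(Y)$ nonzero terms, by Lemma 2, or has coefficients totaling at most $3Y$.

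So only the sign condition needs checking. Since $\beta'\ge0$ and $Z_T\ge0$, we have
$$-K-O(Y^2)\le M\,\partial\psi/\partial x_R\le-K. \tag{5}$$

In Sections 5.2 and 5.3 we fix a gadget and a planting. For a configuration $S$, the symbols $y,y_R,x_R,Z_T,\psi$ now denote their values **on the decoy part of $S$**, unless another argument is shown. Let $u$ be the mass of the planted part of $S$. Let $u_R\in[0,1]$ be the number of its planted light items in group $R$, divided by $k$. Put
$$\mathcal D=\{S: y\le Y\},\qquad\mathcal D_0=\{S\in\mathcal D:u\le1/100\}.$$

### 5.2 The Near and Far Functions

**The near function.** This function treats the first $b$ planted light items of a group like decoys. Later planted items of the group add no further concentration penalty for one another, and they earn no refund. Define
$$\hat x_R=K\bigl(1-e^{-(y_R+\min\{u_R,1/b\})/K}\bigr),\qquad \tilde x_R=\hat x_R+(u_R-1/b)_+(1-\hat x_R/K),$$
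$$\psi_{\rm near}=\frac KM\sum_R(y_R+u_R-\tilde x_R)-\sum_T\beta(\hat x(T))Z_T(S),\qquad H_{\rm near}=e^{-\mu(S)}(1+\epsilon\psi_{\rm near}).$$

**Lemma 6.** *$H_{\rm near}$ is a residual on $\mathcal D_0$.*

*Proof.* Each of $K-\hat x_R$ and $K-\tilde x_R$ is $Ke^{-y_R/K}$ times a positive, convex, nonincreasing function of $u_R$. By Lemma 4, $\hat x_R$ and $\tilde x_R$ are MS. Their first differences are at most $1/k$. The function $\psi_{\rm near}$ is nonincreasing in both, so it is tame. Lemma 5 applies with the total mass. □

**The far function.** This is a coverage function of the planted items, with weights that depend on the decoys. Its ground set consists of the following *regions*: a core $*$, one region for each group $R$, one for each of the $4b$ increments $a$ of planted probes, and a remainder $0$. With $\rho=1/(10s)$, their weights are
$$\begin{aligned}
w_*&=\tfrac13e^{-y}(1-\rho)(1+\epsilon\psi),\\
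w_R&=\tfrac1{3M}e^{-y}\bigl(\rho(1+\epsilon\psi)-3\epsilon x_R\bigr),\\
w_a&=\mu(a)e^{-y}\Bigl(1+\epsilon\psi+\tfrac{15}2\epsilon\sum_T\beta(x(T))z_T(a)\Bigr),\\
w_0&=e^{-y}(1+\epsilon\psi)-w_*-\sum_Rw_R-\sum_aw_a .
\end{aligned}$$
Expanding the last line, with $\alpha_0=1/10+\rho/3$, gives
$$w_0=e^{-y}\Bigl(\alpha_0(1+\epsilon\psi)+\epsilon\bar x-\frac\epsilon b\sum_T\beta(x(T))\sum_az_T(a)\Bigr). \tag{6}$$

Let $\mathcal K$ be the set of keys that the planted table passes through. For $T=(\omega,v)\in\mathcal K$, let $O_T$ be the configuration consisting of:

- the $j$th planted probe at level $\omega_j$, for each $j$;
- all planted light items in the groups of $T$;
- all planted fillers of $T$.

Let $V(T)$ consist of the core, the groups of $T$, and the probe increments in $O_T$. The fillers of $T$ will cover all the other regions.

Let $n_T$ be the number of planted fillers of $T$ in $S$. Define
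$$m_T=\frac23-\frac2{15b}\sum_j\omega_j\ge\frac2{15},\qquad u_T=\min\Bigl\{1,\frac{n_T}{3b(m_T+2\epsilon\tau)}\Bigr\}.$$
Also let $u_*=\min\{1,\frac1M\sum_Ru_R\}$, and let $u_a\in\{0,1\}$ indicate whether $a\in S$. All these variables are MS.

Coverage alone would give some planted items a smaller marginal value than the corresponding decoys. The differences are described by
$$\sigma_R=(1-x_R/K)\sum_{T\ni R}\beta'(x(T))Z_T,$$
$$\sigma_T=2\tau(1+\epsilon\psi)-x(T)+\sum_{T'}\beta(x(T'))Z_{T'}(O_T).$$
Clearly $\sigma_R\ge0$. Since $Z_T(O_T)=1$, $Z_{T'}(O_T)\ge0$, and $\beta(z)\ge z-\tau$, we also have $\sigma_T\ge0$. This inequality is the point where the refund pays for the penalty. Summing the weights gives the identity
$$\sum_{v\notin V(T)}w_v+\epsilon e^{-y}\sigma_T=(m_T+2\epsilon\tau)\,e^{-y}(1+\epsilon\psi). \tag{7}$$

Put
$$P=\prod_{T\in\mathcal K}(1-u_T),\qquad P_v=\prod_{T\in\mathcal K:\,v\notin V(T)}(1-u_T),$$
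$$J_1=\frac{w_0}2-\epsilon e^{-y}\sum_{T\in\mathcal K}\sigma_Tu_T,\qquad J_2=\frac{w_0}2-\frac{\epsilon e^{-y}}M\sum_R\sigma_R\min\{u_R,1/b\}.$$
Let $Q=\max\{PJ_1,e^{-2Y}\}$ if $\sum_Tu_T\le3Y$, and let $Q=e^{-2Y}$ otherwise. The far function is
$$H_{\rm far}=\sum_{v\ne0}w_v(1-u_v)P_v+Q+PJ_2. \tag{8}$$

**Lemma 7.** *$H_{\rm far}$ is a residual on $\mathcal D$.*

*Proof.* We treat the terms of (8) in turn.

*The regions $v\neq0$.* By (5) and Lemma 5, $w_*$ is a residual. So is $w_a$, because its additional sum has $x_R$-derivative $O(Y/M)$, which (5) dominates. For a group, write
$$3Mw_R=e^{-y}\bigl(\rho+\epsilon(\rho\psi-3K)\bigr)+3\epsilon Ke^{-y-y_R/K}.$$
Both summands are residuals. Lemma 5 also gives, for every decoy increment $a'$,
$$-\Delta_{a'}w_R\ge\rho\,\mu(a')e^{-y}/(6M). \tag{9}$$
By Lemma 4, each term $w_v(1-u_v)P_v$ is a residual.

*The factors $J_1$ and $J_2$.* For $J_1$ we assume $\sum_Tu_T\le3Y$. First fix the planted items. By (6), each $J_i$ has the form $e^{-y}(\alpha_0/2+\epsilon\varphi)$. Here $\varphi$ is $\alpha_0\psi/2$ plus terms whose $x_R$-derivatives total $O(Y^2/M)$. Since $Y^2=\sqrt K$, inequality (5) gives the sign condition. So $J_i$ is a positive residual in the decoys, and
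$$-\Delta_{a'}J_i\ge\mu(a')e^{-y}/40 . \tag{10}$$

Next fix the decoys. Then $J_i$ is a constant minus a nonnegative combination of MS functions, so it is a residual in the planted items. Hence $PJ_i$ satisfies all the required inequalities, except possibly for a pair consisting of a planted increment $a$ and a decoy increment $a'$.

*Such pairs for $PJ_1$.* Only a filler $a$ matters. Let $T$ be its key, and let $P'=\prod_{T'\ne T}(1-u_{T'})$, so that $P'\ge P$. By (4) and (10),
$$\Delta_{a'}\Delta_a(PJ_1)\ge P'\cdot\Delta_au_T\cdot\mu(a')e^{-y}\bigl(\tfrac1{40}-\epsilon K^{O(1)}\bigr)\ge0 .$$
So $PJ_1$ is a residual where $\sum_Tu_T\le3Y$. When that sum is at least $3Y-1$, we have $PJ_1\le e^{1-3Y}\le e^{-2Y}$. By Lemma 4(b), $Q$ is a residual on $\mathcal D$.

*Such pairs for $PJ_2$.* If $a$ is a filler, the second difference is $\Delta_aP\cdot\Delta_{a'}J_2\ge0$. If $a$ belongs to a probe, it is zero.

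Now let $a$ be a light item in group $R$. The factor $e^{-y}(1-x_R/K)$ of $e^{-y}\sigma_R$ is nonnegative and nonincreasing. The other factor is nonnegative and changes by at most $K^{O(1)}\mu(a')$. Therefore
$$\Delta_{a'}\Delta_a(PJ_2)\ge-P\,\epsilon K^{O(1)}\mu(a')e^{-y}/(Mk).$$
By (9) and $P_R\ge P$, the same second difference of $w_R(1-u_R)P_R$ is at least $P\rho\,\mu(a')e^{-y}/(6Mk)$. This covers the deficit, so the sum (8) is a residual. □

### 5.3 Joining the Two Functions

The two functions agree to first order in the planted mass.

**Lemma 8.** *Let $U=H_{\rm near}-H_{\rm far}$. There is a constant $\Lambda$, depending only on $K$, such that on $\mathcal D_0$,*
$$|\Delta_aU|\le\Lambda\,\mu(a)(u+1/b),\qquad|U|\le\Lambda\,u(u+1/b).$$

*Proof.* Define $\theta(a)$ as follows.

| Increment $a$ | $\theta(a)$ |
|---|---|
| filler | $0$ |
| increment of a probe | $\frac{15}2\sum_T\beta(x(T))z_T(a)$ |
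| decoy light item in $R$ | $3\bigl(\sigma_R-x_R-u_R(1-x_R/K)\bigr)$ |
| planted light item in $R$, with $u_R<1/b$ | $3(\sigma_R-x_R)$ |
| planted light item in $R$, with $u_R\ge1/b$ | $-3x_R$ |

We claim that both $-\Delta_aH_{\rm near}$ and $-\Delta_aH_{\rm far}$ equal
$$\mu(a)e^{-y}\bigl(1+\epsilon\psi+\epsilon\theta(a)\bigr)+O_K\bigl(\mu(a)(u+1/b)\bigr). \tag{11}$$

*The near function.* It is a smooth function of the total mass, of sums over groups divided by $M$, and of the $Z_T(S)$. Each of these differs by $O(u)$ from its value on the decoy part. So we may evaluate the partial derivatives on the decoy part, at the cost of the error in (11). This settles fillers and probes.

For a light item in $R$, the following hold up to $O(1/b)$:

- $k\Delta_a\tilde x_R$ is $(1-x_R/K)(1-u_R/K)$ for a decoy, and $1-x_R/K$ for a planted item;
- $k\Delta_a\hat x_R$ is $1-x_R/K$, except that it is $0$ for a planted item when $u_R\ge1/b$.

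Substituting these and using $1/(Mk)=3\mu(a)$ gives (11).

*The far function.* On $\mathcal D_0$, none of $u_*$, $u_T$, and $Q$ is truncated. All products of factors $1-u_T$ are $1-O(u)$. Also $\sum_{v\ne0}w_vu_v=O(u)$ and $J_1+J_2=w_0+O_K(u)$. Hence, for a planted increment and up to the error in (11), $-\Delta_aH_{\rm far}$ equals:

- $w_a$, for an increment of a probe;
- $\Delta_au_T$ times the left side of (7), for a filler of $T$;
- $w_*/(Mk)+w_R/k$, for a light item in $R$, plus $\epsilon e^{-y}\sigma_R/(Mk)$ if $u_R<1/b$.

Each expression is the main term of (11).

For a decoy increment, put $u_0=0$ and $\lambda_v=1-(1-u_v)P_v=u_v+O(u)$. Then
$$H_{\rm far}=e^{-y}(1+\epsilon\psi)-\sum_v\lambda_vw_v-P(w_0-J_1-J_2).$$
The first term contributes (11) with $u_R$ replaced by $0$. The last term contributes only to the error.

Consider the middle sum. We have $\Delta_aw_v=O_K(\mu(a)w_v)$, with one exception. If $a$ is a light item in $R$, then $\Delta_aw_R$ contains the additional term $-3\epsilon\mu(a)e^{-y}(1-x_R/K+O(1/b))$. Multiplied by $\lambda_R=u_R+O(u)$, this supplies the term of $\theta(a)$ that involves $u_R$. Everything else is within the error, since $\sum_v\lambda_vw_v=O(u)$. This proves the claim and the first inequality.

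For the second inequality, note that $U=0$ when $u=0$, and add the planted increments one at a time. □

**Lemma 9.** *For a suitable $\gamma$, there is an MS function $G$ on all configurations of the gadget, with $0\le G\le1-\epsilon^2$, such that:*

*(a) $G(S)=G^0(S)$ if $\mu(S)\le Y$ and $S$ has at most $\gamma b$ planted items;*

*(b) $G(O_T)\ge1-2\epsilon\tau-3\epsilon^2-|m_T-1/3|$ for every $T\in\mathcal K$.*

*Proof.* Let $\kappa=\epsilon^2e^{-Y-1}/(6\Lambda)$. Fix a smooth $\chi_0\colon\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put $\chi(0)=1$ and
$$\chi(u)=\chi_0\Bigl(\frac{\ln(u/\gamma)}{\ln(1/(200\gamma))}\Bigr).$$
Then $\chi=1$ on $[0,\gamma]$ and $\chi=0$ on $[1/200,\infty)$. Choose $\gamma\le\epsilon^2/s$ so small that $|u\chi'(u)|\le\kappa$ and $|u^2\chi''(u)|\le\kappa$. This is not circular, because $H_{\rm near}$, $H_{\rm far}$, and $\Lambda$ do not involve $\gamma$. On $\mathcal D$, define
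$$H=(1-\epsilon^2)\bigl(H_{\rm far}+\chi(u)U\bigr)+\epsilon^2e^{-\mu(S)} .$$

We show that $H$ is a residual. It is clearly nonnegative. Consider a difference whose smallest configuration is $S$. If $u(S)\ge1/200$, Lemma 7 applies. Otherwise all the configurations involved lie in $\mathcal D_0$.

Expand the second difference of $\chi U$ by (4). Its first term, added to the second difference of $H_{\rm far}$, is a convex combination of the second differences of $H_{\rm near}$ and $H_{\rm far}$. This is nonnegative by Lemmas 6 and 7.

The other three terms vanish unless $u\ge\gamma/2\ge1/b$. In that case Lemma 8 bounds their total by $6\kappa\Lambda\mu(a)\mu(a')$ in absolute value. The second difference of $\epsilon^2e^{-\mu(S)}$ is at least $\epsilon^2e^{-Y-1}\mu(a)\mu(a')$, which covers this error.

First differences are handled in the same way. The error $|U\Delta_a\chi|$ is at most $2\kappa\Lambda\mu(a)$, while the last term of $H$ decreases by at least $\epsilon^2e^{-Y-1}\mu(a)$.

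If $y\ge Y-1$, then $H\le3e^{1-Y}\le\epsilon^2$. Define $G=1-\max\{H,\epsilon^2\}$ on $\mathcal D$, and $G=1-\epsilon^2$ elsewhere. By Lemma 4(b), $G$ is MS. Also $G(\emptyset)=0$.

Under the conditions of (a), we have $u\le\gamma$ and $u_R\le1/b$ for all $R$. Thus $\chi=1$, and $\psi_{\rm near}$ is the value of (1) on the whole of $S$. This proves (a).

For (b), the configuration $O_T$ has no decoys, has $\chi=0$, and has $u_v=1$ for all $v\in V(T)$. The remaining regions have total weight $m_T$. So
$$H_{\rm far}(O_T)\le(1-u_T)m_T+e^{-2Y}.$$
Since $n_T=b$, we have $(1-u_T)m_T\le(m_T+2\epsilon\tau-1/3)_+$. This proves (b). □

### 5.4 The Whole Objective

*Proof of Theorem 3.* For $z,z'\ge0$, define
$$\Gamma(z,z')=\min\bigl\{1-\gamma,\ 1-e^{-z}h(z')\bigr\},\qquad h(z')=e^{-\min\{z',\gamma\}}\bigl(1-(z'-\gamma)_+\bigr)_+ .$$
The function $h$ is nonnegative, convex, and nonincreasing. By Lemma 4, $\Gamma$ applied to two nonnegative MS functions is MS. We also have $\Gamma(0,1)=1-\gamma$ and $\Gamma(0,1-\gamma)\ge1-2\gamma$. If $z'\le\gamma$, then $\Gamma(z,z')=\Gamma^0(z+z')$.

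Split $\eta=\eta^{\rm d}+\eta^{\rm p}$ and $\zeta_{g,t}=\zeta^{\rm d}_{g,t}+\zeta^{\rm p}_{g,t}$ into the contributions of decoys and of planted items. Put $\xi_{g,t}=\Gamma(\zeta^{\rm d}_{g,t},\zeta^{\rm p}_{g,t})$. With $G_g$ from Lemma 9, let
$$f=\frac1b\sum_gG_g+W\,\Gamma(\eta^{\rm d},\eta^{\rm p})+\Gamma\Bigl(\frac1b\sum_g\sum_{t\ne t_g}\xi_{g,t},\ \frac1b\sum_g\xi_{g,t_g}\Bigr).$$
This function is monotone and lattice-submodular, with values in $[0,W+2]$.

*Part (a).* The policy processes the gadgets in order. In gadget $g$, it selects the $b$ planted probes, observes their levels $\omega$, and sets $T=(\omega,t_g(\omega))$. It then selects the planted fillers of $T$. Going through the groups in order, it selects the planted light items in each group of $T$ and the planted heavy item in each other group. It stops if state $5$ occurs.

The policy selects $O_K(b^4)$ items, so it stops early with probability $o(1)$. Otherwise Lemma 1 shows that all these selections are allowed. The levels are uniform, so $\mathbb E|m_T-1/3|=o(1)$. By Lemma 9(b), the expected value is at least
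$$(1-2\epsilon\tau-3\epsilon^2)+W(1-\gamma)+(1-2\gamma)-o(1)\ge W+2-\epsilon/40 .$$

*Part (b).* Fix $S$, and first condition on the tables $t_g$. For $t\ne t_g$ we always have $\xi_{g,t}=\Gamma^0(\zeta_{g,t})$. For each of the functions $G_g$, $\xi_{g,t_g}$, and $\Gamma(\eta^{\rm d},\eta^{\rm p})$, we choose a *witness* inside $S$ without looking at the planted labels.

- For $G_g$, take the relevant part of $S$ if its mass is at most $Y$. Otherwise take a subconfiguration of mass in $[Y-1,Y]$. On it, $G^0$ has its maximum value $1-\epsilon^2$.
- For the other functions, take all relevant items of $S$ if the public value is below $1-\gamma$. Otherwise take a minimal subset on which the public value is $1-\gamma$.

Suppose that the witnesses contain at most $\gamma b$ planted items in total. Then each function agrees with its public version on its witness. If the witness is a proper subset, both are already at their maximum there. By monotonicity, they agree on $S$ in either case.

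The witnesses contain at most $b^5$ items for large $b$. Each item is planted with probability at most $1/L$. Different slots are independent, and a slot has at most one planted item. So our supposition fails with probability at most $(b^5/L)^{\gamma b}$.

It remains to treat the outer $\Gamma$ in the last term of $f$. Its witness is a set of pairs $(g,t)$, chosen from the public values $\Gamma^0(\zeta_{g,t})$ alone. Take all pairs of positive value if the last term of $f^0(S)$ is below $1-\gamma$. Otherwise take a minimal set of pairs that brings this term to $1-\gamma$.

Each positive value is at least $1/(2b)$, so this witness has at most $b^3$ pairs. More than $\gamma b$ of them have $t=t_g$ with probability at most $(b^3/L)^{\gamma b}$. If neither bad event occurs, the same argument shows that the last terms of $f$ and $f^0$ agree. The total failure probability is at most $L^{-\gamma b/2}$. □

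## 6 The Query Lower Bound

*Proof of Theorem 1.* The family consists of the instances of Section 4.1 with the objectives of Theorem 3, one for each planting. The bounds on $|I|$ and $C$ follow from Section 4.1. Let
$$\delta=\min\Bigl\{\frac\gamma{12},\ \frac{\epsilon}{40(W+2)}\Bigr\}.$$
Consider an algorithm that makes at most $|I|^{\delta b}\le L^{\gamma b/4}$ queries.

Fix its random choices and the states of all items, and run it with the oracle $f^0$, keeping the same limit on queries. Its queries and its final configuration are then independent of the planting. By Theorem 3(b), the objective of a random planting agrees with $f^0$ on all of them, except with probability at most
$$(L^{\gamma b/4}+1)L^{-\gamma b/2}=o(1).$$
When they agree, the run with the oracle $f$ is identical and earns the same value.

With the oracle $f^0$, the algorithm is a randomized policy, so Theorem 2 applies. Averaged over plantings, its expected value is therefore at most $(W+2)(1-1/e)-\epsilon/15+o(1)$. For large $b$, there is a planting on which its expected value is less than
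$$(W+2)(1-1/e)-\frac\epsilon{20}\le(1-1/e-\delta)\Bigl(W+2-\frac\epsilon{40}\Bigr).$$
By Theorem 3(a), the algorithm does not have ratio $1-1/e-\delta$ on that instance. □

## 7 Conclusion

We proved that CSSMP is strictly harder to approximate than submodular maximization under an ordinary knapsack constraint, even for pseudo-polynomial algorithms. In our instances the budget offers only polynomially many patterns of heavy and light items. The difficulty lies in finding items whose random performances can always be answered by a good pattern.

The optimal ratio remains open, and the gap between our bound and the known algorithms is large. Our proof uses Assumption 2 to create the bins, so it does not cover the variant of Yang et al. in which an item may overflow. It also uses general submodular functions. We do not know whether $1-1/e$ can be approached in pseudo-polynomial time for explicit coverage objectives.

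## References

Asadpour, A., and Nazerzadeh, H. 2016. Maximizing stochastic monotone submodular functions. *Management Science* 62(8):2374–2391.

Balcan, M.-F., and Harvey, N. J. A. 2011. Learning submodular functions. In *STOC*.

Călinescu, G.; Chekuri, C.; Pál, M.; and Vondrák, J. 2011. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing* 40(6):1740–1766.

Feige, U. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM* 45(4):634–652.

Fukunaga, T.; Konishi, T.; Fujita, S.; and Kawarabayashi, K. 2019. Stochastic submodular maximization with performance-dependent item costs. In *AAAI*.

Gupta, A.; Krishnaswamy, R.; Molinaro, M.; and Ravi, R. 2011. Approximation algorithms for correlated knapsacks and non-martingale bandits. In *FOCS*, 827–836.

Ma, W. 2014. Improvements and generalizations of stochastic knapsack and multi-armed bandit approximation algorithms. In *SODA*, 1154–1163.

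Manurangsi, P., and Rubinstein, A. 2017. Inapproximability of VC dimension and Littlestone's dimension. In *COLT*.

Nemhauser, G. L., and Wolsey, L. A. 1978. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research* 3(3):177–188.

Nisan, N., and Wigderson, A. 1994. Hardness vs randomness. *Journal of Computer and System Sciences* 49(2):149–167.

Papadimitriou, C. H., and Yannakakis, M. 1996. On limited nondeterminism and the complexity of the V-C dimension. *Journal of Computer and System Sciences* 53(2):161–170.

Rohwedder, L., and Zenklusen, R. 2026. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539.

Sviridenko, M. 2004. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters* 32(1):41–43.

Tang, S. 2019. Stochastic submodular probing with state-dependent costs. arXiv:1909.01795.

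Tang, S. 2021. Constrained stochastic submodular maximization with state-dependent costs. arXiv:2111.06037.

Topkis, D. M. 1978. Minimizing a submodular function on a lattice. *Operations Research* 26(2):305–321.

Vondrák, J. 2013. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing* 42(1):265–304.

Yang, S.; Khuller, S.; Choudhary, S.; Mitra, S.; and Mahadik, K. 2022. Correlated stochastic knapsack with a submodular objective. In *ESA*. arXiv:2207.01551.
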